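# Antithetic quadrature fields for posterior expectations in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior expectation is computed from $M$ evaluations of an integrand. A designed quadrature can improve on independent samples either by selecting and reweighting them or by moving them. Amortized quadrature fields move them, but have no known rate, and moving has been thought useless in high dimension. We prove a rate and show that moving achieves what selection cannot. Let the posterior have Poincaré constant $C_P$, let the kernel have an $L$-Lipschitz feature map, and put $\theta=C_PL^2$. We construct $M$ equally weighted nodes, each an exact posterior sample, whose mean squared error on every integrand in the kernel's unit ball is at most $6\theta/M^2$. For a well-conditioned posterior in dimension $d$ at the usual bandwidth, $\theta$ is of order $1/d$, so this improves the best thinning guarantee by a factor of the dimension. The bound is optimal up to its constant. An explicit set-equivariant displacement attains the corresponding rate in maximum mean discrepancy, and a polynomial-time algorithm attains the analogous bounds for Lipschitz flows. For a Gaussian posterior and $M=d^\alpha$, with $\alpha$ not an integer, every rule that selects its nodes from polynomially many samples is worse by a factor $d^{\alpha-\lfloor\alpha\rfloor-o(1)}$, whatever its weights.

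## 1 Introduction

The Bayesian solution of an inverse problem is used through its integrals. When the posterior is an amortized generative model, sampling it costs little. The budget is then the number $M$ of points at which the integrand, often a simulation, can be evaluated.

Most designed quadratures with general guarantees take these points from a pool of samples, by thinning, recombination or greedy search, and may then reweight them. Siahkoohi (2026) proposed to move the samples instead, with a set-equivariant network called the quadrature field, and proved that the resulting rule is never worse than Monte Carlo in the kernel's norm. The only strict gain proved there is for reweighting, and no rate is given. That paper also argues that moving nodes brings no benefit once high dimension makes the Gram matrix concentrate. This leaves open whether moving the samples can do anything that selecting them cannot.

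To answer this question, we introduce the *antithetic field*. It splits the nodes into batches. Each batch remains a set of independent posterior samples, and the batches are coupled so that their integration errors cancel. Classical antithetic sampling reflects each sample, which needs a symmetry of the target. We need none, because the error of a whole batch is nearly Gaussian, and a Gaussian can always be reflected.

We show that what survives the cancellation is controlled by the single constant $\theta$. The Poincaré inequality bounds the Monte-Carlo variance of a unit-norm integrand by $\theta/M$. The antithetic field lowers this to $6\theta/M^2$, in every dimension and at every budget. It also yields a spectral rate for the maximum mean discrepancy, the objective on which quadrature fields are trained.

Two lower bounds complete the result. No rule, with any nodes and any signed weights, improves on $\theta/M^2$ in general. And on a high-dimensional Gaussian posterior, selection from a pool falls polynomially short of it.

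## 2 Related work

Kernel thinning has error $O(\sqrt{\log M}/M)$ on each unit-norm integrand of a bounded kernel (Dwivedi and Mackey, 2024). Gram–Schmidt thinning removes the logarithm, and its sub-Gaussian constant $O(1/M)$ is optimal over all datasets (Carrell et al., 2025). Weighted rules at sampled nodes have a parallel theory (Bach, 2017; Hayakawa et al., 2022; Hayakawa, 2026; Neumayer et al., 2026). Our bound replaces the size of the features by their Lipschitz constant, at the price of an isoperimetric hypothesis. Support points optimize the nodes freely (Mak and Joseph, 2018), and algebraic cubature is very efficient for highly symmetric measures (Kuperberg, 2006).

The probabilistic step is a Gaussian coupling. Courtade et al. (2019) constructed Stein kernels from a Poincaré inequality and deduced a Wasserstein central limit theorem for isotropic vectors. Fang and Koike (2024) obtained one coupling that is accurate in every direction for log-concave vectors, by reducing to the isotropic case. Ruan (2026) controls all coordinates at once under fourth moments. Kernel features are generally not log-concave, and whitening them costs the inverse of their smallest eigenvalue, so we need a bound that does not see the spectrum. Our proof uses the construction of Courtade et al., the representation of a score by a Stein kernel (Ledoux et al., 2015), and a martingale embedding in the manner of Eldan et al. (2020).

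The constructions borrow from several sources. Antithetic variates are due to Hammersley and Morton (1956), and Craiu and Meng (2005) study versions with more than two copies. Our displacement is a thermostat in the sense of Nosé (1984) and Hoover (1985). Nüsken and Pavliotis (2019) couple the noise of parallel samplers to reduce variance. Our algorithm for flows does so with a Gaussian fixed-point walk (Liu et al., 2022; Chewi et al., 2022), and is related to writing a Lipschitz image of a Gaussian as a sum of two Gaussians (Song, 2026).

The separation in Section 6 has an analogue in regression. Linearizing a network in its first-layer weights fits one polynomial degree more than random features do (Ghorbani et al., 2021).

## 3 Kernel quadrature

### 3.1 Two errors and one constant

Let $\rho$ be the reference posterior on $\mathbb R^d$ for a given observation, with finite second moment. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$, so that $h(x)=\langle h,\Phi(x)\rangle$. A quadrature $Q$ with nodes $z_i$ and weights $w_i$ makes the error
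$$e(f)=\sum_{i=1}^M w_if(z_i)-\int f\,d\rho .$$
For a random quadrature we consider
$$\mathcal E(Q)=\sup_{\|h\|\le1}\mathbb E\,e(h)^2,\qquad \mathrm{MMD}^2(Q,\rho)=\sup_{\|h\|\le1}e(h)^2 .$$
The first is the error on an integrand fixed before the nodes are drawn. The second equals the sum of $e(h)^2$ over any orthonormal basis of $\mathcal H$.

Let $\mathcal D$ be the class of $C^1$ functions with bounded gradient. We make two assumptions.

- **(P)** $\operatorname{Var}_\rho(\chi)\le C_P\int|\nabla\chi|^2d\rho$ for all $\chi\in\mathcal D$.
- **(L)** $\Phi$ is $C^1$, and $\|D\Phi(x)\|_{\rm op}\le L$ for all $x$.

We set $\theta=C_PL^2$. The kernel need not be bounded. The squared-exponential kernel $\exp(-|x-x'|^2/2\sigma^2)$ has $L=1/\sigma$.

**Remark 1 (The size of $\theta$).** Take $\sigma^2=2\operatorname{tr}\operatorname{Cov}\rho$, the mean-square form of the median heuristic. For log-concave $\rho$, Klartag (2023) proved $C_P\le C\log(2d)\,\|\operatorname{Cov}\rho\|_{\rm op}$ with $C$ universal, and a recent preprint removes the logarithm (Balasubramanian and Kasiviswanathan, 2026). Up to that factor, $1/\theta$ is the effective dimension $\operatorname{tr}\operatorname{Cov}\rho/\|\operatorname{Cov}\rho\|_{\rm op}$. For a Gaussian prior with covariance $C_0$ and a convex misfit, $C_P\le\|C_0\|_{\rm op}$ at every observation and noise level (Brascamp and Lieb, 1976). Our proofs use only (P) and (L).

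### 3.2 Monte Carlo estimation

Let $\Sigma$ be the covariance operator of $\Phi(X)$ for $X\sim\rho$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its positive eigenvalues and $u_j$ for orthonormal eigenvectors. By (P) and (L), $\lambda_1\le\theta$. The Monte-Carlo rule $Q_0$ has
$$\mathcal E(Q_0)=\frac{\lambda_1}{M}\le\frac\theta M,\qquad \mathbb E\,\mathrm{MMD}^2(Q_0,\rho)=\frac1M\sum_j\lambda_j .$$
Following Siahkoohi (2026), we call the second quantity the floor.

## 4 The antithetic field

### 4.1 Batches with opposed errors

Fix integers $M\ge r\ge2$ and let $m=\lfloor M/r\rfloor$. A *batch* consists of $m$ independent samples of $\rho$, jointly distributed with a standard Gaussian vector or sequence $g$, its *driver*. We will choose the joint law so that the error of the batch is nearly a linear function of $g$.

Take independent standard Gaussians $\zeta_1,\dots,\zeta_r$ with average $\bar\zeta$, and set
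$$g^{(b)}=\sqrt{\tfrac r{r-1}}\,(\zeta_b-\bar\zeta),\qquad b=1,\dots,r. \tag{1}$$
Each $g^{(b)}$ is standard, and they sum to zero. Given these drivers, draw the batches independently, batch $b$ from its conditional law given $g=g^{(b)}$. Add $M-rm$ independent samples and give every node the weight $1/M$. We call the result an *antithetic rule*. Each node has law $\rho$, so the rule is unbiased.

### 4.2 Displacing the samples

One way to tie a batch to its driver is to move it. Let $\psi_j=(u_j-\int u_j\,d\rho)/\sqrt{\lambda_j}$. Lemma A.1 provides vector fields $v_j$ with
$$\int\psi_j\chi\,d\rho=\int v_j\cdot\nabla\chi\,d\rho\quad(\chi\in\mathcal D),\qquad\int|v_j|^2d\rho\le C_P .$$
Each $v_j$ is the limit of $\nabla\chi$ along a minimizing sequence of the convex loss $\int(|\nabla\chi|^2-2\psi_j\chi)\,d\rho$. This loss involves neither the density nor the score.

Split $M$ input samples at random into $r$ batches and a remainder. In batch $b$, start a state $p\in\mathbb R^N$ at $g^{(b)}$, drawn independently of the samples, and solve
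$$\dot x_i=-\frac1{\sqrt m}\sum_{j=1}^Np_j\,v_j(x_i),\qquad \dot p_j=\frac1{\sqrt m}\sum_{i=1}^m\psi_j(x_i) \tag{2}$$
up to time $\pi/2$. The final positions are the nodes. Samples interact only through sums, so the displacement is set-equivariant in law. If the $v_j$ are locally Lipschitz, the solution is unique. Otherwise we use the random solution specified in Appendix A.4.

### 4.3 References given by a flow

Suppose $\rho$ is the law of $T(\zeta)$ for a finite-dimensional standard Gaussian $\zeta$ and a $C^1$ map $T$. Suppose also that $F=\Phi\circ T$ has $\|DF\|_{\rm op}\le\ell$. We can then couple the latent noise directly, without batches.

Start $M$ latent points at $b_i=0$. For each $t=0,\frac1M,\dots,\frac{M-1}M$, perform the following round.

1. Let $A_i$ be the average of $DF(b_i+\sqrt{1-t}\,\zeta)$ over $M$ fresh draws of $\zeta$, and put $B_i=\sqrt2A_i/\ell$.
2. Draw a standard Gaussian $G_0$ on the span of the ranges of the $B_i$, and independent standard latent Gaussians $Z_i$. For $i=1,\dots,M$ set
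$$W_i=-\tfrac12B_i^\top G_{i-1}+\big(I-\tfrac14B_i^\top B_i\big)^{1/2}Z_i,\qquad G_i=G_{i-1}+B_iW_i. \tag{3}$$
3. Replace each $b_i$ by $b_i+W_i/\sqrt M$.

Return the nodes $T(b_i)$ with equal weights. The recursion needs only the matrices $B_i^\top B_j$, which come from the mixed second derivatives of $k$. The cost is $O(M^3)$ evaluations of $T$ and its Jacobian, plus linear algebra of polynomial size. The kernel mean is never used.

## 5 Rate guarantee

We first bound the error for every reference that satisfies (P), and then turn to the two explicit constructions. All proofs are in Appendix A.

### 5.1 The rate on every integrand

The cancellation is only as good as the match between a batch and its driver. The following proposition shows that the mismatch does not grow with the batch size.

**Proposition 1 (A batch is Gaussian up to one sample).** *Assume (P) and (L). For every $m$, independent samples $X_1,\dots,X_m$ of $\rho$ can be coupled with a standard Gaussian sequence $g$ so that*
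$$S=\sum_{i=1}^m\big(\Phi(X_i)-\mathbb E\Phi(X_i)\big),\qquad G(g)=\sum_j\sqrt{m\lambda_j}\,g_ju_j$$
*satisfy $\mathbb E\langle h,S-G(g)\rangle^2\le\frac2{\sqrt3}\,\theta\|h\|^2$ for all $h\in\mathcal H$.*

**Theorem 1 (Rate of the antithetic rule).** *Assume (P) and (L), and let $M\ge r\ge2$. There is an antithetic rule $Q$ such that, for all $f\in L^2(\rho)$ and $h\in\mathcal H$,*
$$\big(\mathbb E\,e(f)^2\big)^{1/2}\le\sqrt{\frac r{r-1}\,\frac{\operatorname{Var}_\rho(f-h)}M}+\frac{\sqrt{3r\theta}}M\,\|h\| . \tag{4}$$
*In particular, $r=2$ gives $\mathcal E(Q)\le6\theta/M^2$. For every $r$,*
$$\mathbb E\,\mathrm{MMD}^2(Q,\rho)\le\frac1M\sum_j\min\Big\{\frac r{r-1}\lambda_j,\ \frac{3r\theta}M\Big\}. \tag{5}$$

The rule depends on neither $f$ nor $h$, so (4) holds for the best split of each integrand into a smooth part and a rest. Taking $h=0$ covers indicators and other rough integrands, on which the rule loses at most the factor $r/(r-1)$ in variance against Monte Carlo.

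Bound (5) caps each eigenvalue in the floor at order $\theta/M$. For a kernel with unit diagonal, the thinning guarantee corresponds to a cap of order $1/M$. Moving therefore reaches as far into the spectrum as that guarantee does with $M/\theta$ nodes.

### 5.2 The explicit fields

**Theorem 2 (The rate is attained explicitly).**

*(i) Assume (P) and (L), and let $N$ be the number of eigenvalues above $3(r-1)\theta/M$. The displacement (2) returns an antithetic rule that satisfies (5). The mean squared displacement of a sample is at most $\pi^2NC_P/(4m)$.*

*(ii) In the setting of Section 4.3, each returned node has law $\rho$. For all $f\in L^2(\rho)$ and $h\in\mathcal H$,*
$$\big(\mathbb E\,e(f)^2\big)^{1/2}\le\sqrt{\frac{2\operatorname{Var}_\rho(f-h)}M}+\frac{4\ell}M\|h\| .$$

Part (i) gives a rate for a field that displaces its input samples, and the whole gain comes from the displacement. With an exact kernel mean, the weight solve and comparison of Siahkoohi (2026) cannot increase the discrepancy, so (5) survives both steps. In part (ii), $\ell^2$ plays the role of $\theta$.

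## 6 Comparison with selection

Throughout this section $\rho=\mathcal N(0,I_d)$ and $k$ is squared-exponential with $\sigma^2=2d$. Then $\theta=1/(2d)$.

### 6.1 What a pool cannot provide

A *selection rule* takes its $M$ nodes from a pool of $n$ independent samples of $\rho$ and gives them arbitrary real weights. It may know $\rho$ exactly and compute without limit. This covers reweighting, kernel and Stein thinning, recombination, and herding or greedy search over a pool. Write $\pi_K=\Pr(\mathrm{Poisson}(1/2)>K)$.

**Theorem 3 (Moving beats selecting).** *Let $d\to\infty$ with $M=d^{\alpha+o(1)}$ and $\log n=d^{o(1)}$. Suppose $\alpha>0$ is not an integer, and put $K=\lfloor\alpha\rfloor$.*

*(i) With probability tending to one, all selection rules satisfy $M\cdot\mathrm{MMD}^2\ge\pi_K-o(1)$. For large $d$, every selection rule has*
$$\mathcal E(Q)\ge\frac1{4(2d)^{K+1}M}.$$

*(ii) With $r=\lceil\log d\rceil$, the rules of Theorems 1 and 2(i) satisfy $M\cdot\mathbb E\,\mathrm{MMD}^2\le\pi_{K+1}+o(1)$. With $r=2$, the rule of Theorem 1 has $\mathcal E(Q)\le3/(dM^2)$.*

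The two bounds on $\mathcal E$ differ by a factor of order $M/d^K$. In the discrepancy, moving is a full polynomial degree ahead. The floor is asymptotic to $\pi_0/M$, and Table 1 gives the limits relative to it.

**Table 1.** Limiting squared discrepancy as a fraction of the floor, rounded.

| exponent of the budget | selection, at least | antithetic field, at most |
|---|---|---|
| $0<\alpha<1$ | 1 | 0.229 |
| $1<\alpha<2$ | 0.229 | 0.0366 |
| $2<\alpha<3$ | 0.0366 | 0.00445 |

This is the regime in which Siahkoohi (2026) expects no gain from the field. The off-diagonal Gram entries concentrate at $e^{-1/2}$, and the ratio $\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma\le\theta$ tends to zero. The first row shows that the expectation is right for reweighting. It fails for moving, which removes 77% of the floor.

### 6.2 Optimality

**Proposition 2 (The rate cannot be improved).** *For every $M$, take $d=2M$. Every random $M$-node quadrature, with nodes anywhere in $\mathbb R^d$ and arbitrary real weights, has $\mathcal E(Q)\ge\theta/(66M^2)$.*

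Hence, for every $M\ge2$, the minimax value of $M^2\mathcal E/\theta$ under (P) and (L) lies between $1/66$ and $6$. Equal weights and exact marginals cost at most a constant factor.

## 7 Discussion

All bounds concern the reference as supplied, and the upper bounds are in mean square. They lose their force when separated modes make $C_P$ large. Optimality is in the minimax sense. A particular reference may admit better rules, and in fixed dimension weighted rules can converge faster.

The coupling behind Theorem 1 is not an efficient algorithm for a general reference. Theorem 2(ii) supplies one for flows. Theorem 2(i) assumes exact $\psi_j$ and $v_j$, and is proved for the discrepancy only. It identifies a field that an amortized network could learn, but we prove nothing about training.

## 8 Conclusion

Under a Poincaré inequality, batches of posterior samples can be coupled so that their errors cancel. The mean squared error on each unit-norm integrand falls to the optimal order $\theta/M^2$, and an explicit displacement attains the associated spectral rate. On a high-dimensional Gaussian posterior, no selection or reweighting from a polynomial pool matches this. High dimension is therefore a reason to move the nodes.

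## AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## References

Adamczak, R., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 34.

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18.

Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22.

Carrell, A., Gong, A., Shetty, A., Dwivedi, R., and Mackey, L. (2025). Low-rank thinning. *ICML*. arXiv:2502.12063.

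Chewi, S., Gerber, P., Rigollet, P., and Turner, P. (2022). Gaussian discrepancy: a probabilistic relaxation of vector balancing. *Discrete Appl. Math.*, 322.

Courtade, T., Fathi, M., and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 55.

Craiu, R. and Meng, X.-L. (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Ann. Statist.*, 33.

Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *JMLR*, 25.

Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 48.

Fang, X. and Koike, Y. (2024). Sharp high-dimensional central limit theorems for log-concave distributions. *Ann. Inst. H. Poincaré Probab. Statist.* arXiv:2207.14536.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49.

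Guédon, O., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. (2017). On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.*, 19.

Hammersley, J. and Morton, K. (1956). A new Monte Carlo technique: antithetic variates. *Proc. Cambridge Philos. Soc.*, 52.

Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

Hayakawa, S., Oberhauser, H., and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*.

Hoover, W. (1985). Canonical dynamics: equilibrium phase-space distributions. *Phys. Rev. A*, 31.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Kuperberg, G. (2006). Numerical cubature using error-correcting codes. *SIAM J. Numer. Anal.*, 44.

Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 25.

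Liu, Y., Sah, A., and Sawhney, M. (2022). A Gaussian fixed point random walk. *ITCS*.

Mak, S. and Joseph, V. R. (2018). Support points. *Ann. Statist.*, 46.

Neumayer, S., Schäfer, M., and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

Nosé, S. (1984). A unified formulation of the constant temperature molecular dynamics methods. *J. Chem. Phys.*, 81.

Nüsken, N. and Pavliotis, G. (2019). Constructing sampling schemes via coupling: Markov semigroups and optimal transport. *SIAM/ASA J. Uncertain. Quantif.*, 7.

Ruan, Y. (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.

Siahkoohi, A. (2026). Amortized quadrature for posterior expectations in inverse problems. arXiv:2606.15871.

Song, A. (2026). Sum of Gaussians and large sets. Preprint.

## A Proofs

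### A.1 Two lemmas

The first lemma is the argument of Courtade et al. (2019), applied to nonlinear features.

**Lemma A.1 (Velocity fields).** *Under (P), for each $f\in L^2(\rho)$ there is $V_f\in L^2(\rho;\mathbb R^d)$ such that*
$$\operatorname{Cov}_\rho(f,\chi)=\int V_f\cdot\nabla\chi\,d\rho\quad(\chi\in\mathcal D),\qquad\int|V_f|^2d\rho\le C_P\operatorname{Var}_\rho(f).$$

*Proof.* By Cauchy–Schwarz and (P), $\nabla\chi\mapsto\operatorname{Cov}_\rho(f,\chi)$ is a well-defined linear functional on a subspace of $L^2(\rho;\mathbb R^d)$, of norm at most $(C_P\operatorname{Var}_\rho f)^{1/2}$. Take its Riesz representative in the closure of that subspace. ∎

We let $v_j$ be a Borel version of $V_{\psi_j}$. The loss in Section 4.2 equals $\int|\nabla\chi-v_j|^2d\rho-\int|v_j|^2d\rho$, which justifies the description given there.

**Lemma A.2 (Adding the batches).** *Let $Y$ be a centered, square-integrable function of a batch and its driver, and let $Y_b$ be its value on batch $b$ of an antithetic rule. Then*
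$$\mathbb E\Big(\sum_{b=1}^rY_b\Big)^2\le\frac{r^2}{r-1}\,\mathbb EY^2 .$$

*Proof.* Let $a_q$ be the squared norm of the Hermite component of order $q$ of $\mathbb E[Y\mid g]$. Then $a_0=0$ and $\sum_qa_q\le\mathbb EY^2$. Distinct drivers in (1) have correlation $-1/(r-1)$. Conditional independence and Mehler's formula give, for $b\ne b'$,
$$\mathbb EY_bY_{b'}=\sum_{q\ge1}\Big(\frac{-1}{r-1}\Big)^qa_q\le\frac{\mathbb EY^2}{(r-1)^2}.$$
Add the $r$ diagonal and $r(r-1)$ off-diagonal terms. ∎

### A.2 Proposition 1: the Gaussian coupling

We first replace $\Phi$ by its projection onto $\operatorname{span}(u_1,\dots,u_N)\cong\mathbb R^N$, which preserves (L). Then $S$ has the invertible covariance $C=\operatorname{diag}(c_j)$, where $c_j=m\lambda_j$.

*Step 1: the coupling.* Let $\beta$ be a Brownian motion in $\mathbb R^N$, independent of the samples. Let $y_t=tS+\beta_t$, with natural filtration $\mathcal F_t$. The bridge $(y_s-\frac sty_t)_{s\le t}$ is independent of $(S,y_t)$, so
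$$a_t:=\mathbb E[S\mid\mathcal F_t]=\mathbb E[S\mid y_t].$$
The innovation $\omega_t=y_t-\int_0^ta_s\,ds$ is a continuous $\mathcal F_t$-martingale with bracket $tI$, hence a Brownian motion. Put
$$P_t=C(I+tC)^{-1},\qquad\delta_t=a_t-P_ty_t,\qquad G=\int_0^\infty P_t\,d\omega_t .$$
Since $\dot P_t=-P_t^2$, the vector $G$ is Gaussian with covariance $\int_0^\infty P_t^2dt=C$. Set $g=C^{-1/2}G$.

We have $d(P_ty_t)=P_t\delta_t\,dt+P_t\,d\omega_t$. Moreover,
$$S-P_ty_t=(I+tC)^{-1}(S-C\beta_t) \tag{6}$$
has covariance $P_t$, which tends to zero. Therefore, in $L^2$,
$$S-G=\lim_{T\to\infty}\int_0^TP_t\delta_t\,dt. \tag{7}$$

*Step 2: the posterior mean is nearly linear.* We claim that for all $v\in\mathbb R^N$,
$$\mathbb E\langle v,\delta_t\rangle^2\le\theta\sum_jv_j^2\,\frac{tc_j}{(1+tc_j)^2}. \tag{8}$$
Put $w=(I+tC)^{-1}v$, and let $V$ be the field of Lemma A.1 for the function $\langle w,\Phi\rangle$. Set $\tau_i=D\Phi(X_i)V(X_i)$. Testing $V$ against the coordinates of $\Phi$ gives $\mathbb E\tau_i=Cw/m$. Thus $R=\sum_i\tau_i-Cw$ is a sum of independent centered vectors, and
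$$\mathbb E|R|^2\le mL^2\int|V|^2d\rho\le\theta\langle w,Cw\rangle .$$

Let $\chi\in C_c^\infty(\mathbb R^N)$. As a function of $X_i$, the variable $\chi(y_t)$ lies in $\mathcal D$ and has gradient $t\,D\Phi(X_i)^\top\nabla\chi(y_t)$. Applying Lemma A.1 to each sample gives
$$\mathbb E\big[\langle w,S\rangle\chi(y_t)\big]=t\,\mathbb E\Big\langle\sum_i\tau_i,\nabla\chi(y_t)\Big\rangle=\mathbb E\Big[\Big\langle\sum_i\tau_i,\beta_t\Big\rangle\chi(y_t)\Big].$$
The second equality is Gaussian integration by parts in $\beta_t$. By (6), $\langle v,S-P_ty_t\rangle=\langle w,S\rangle-\langle Cw,\beta_t\rangle$. Hence
$$\langle v,\delta_t\rangle=\mathbb E\big[\langle R,\beta_t\rangle\mid y_t\big].$$
Its second moment is at most $t\,\mathbb E|R|^2\le t\theta\langle w,Cw\rangle$, which is (8).

*Step 3: adding the scales.* The triangle inequality in (7) would lose a factor that grows with the number of scales in the spectrum. A martingale avoids this loss. We have
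$$P_t^{-1}\delta_t=(C^{-1}+tI)a_t-y_t=\mathbb E\big[C^{-1}S-\beta_t\mid\mathcal F_t\big].$$
The process $C^{-1}S-\beta_t$ is a martingale in the larger filtration generated by $S$ and $\beta$. So $P_t^{-1}\delta_t$ is an $\mathcal F_t$-martingale, and $\mathbb E[\delta_t\mid\mathcal F_s]=P_tP_s^{-1}\delta_s$ for $s\le t$. Using $\int_s^TP_t^2dt=P_s-P_T$, we obtain
$$\mathbb E\Big\langle h,\int_0^TP_t\delta_t\,dt\Big\rangle^2=2\int_0^T\mathbb E\big[\langle P_sh,\delta_s\rangle\,\langle(I-P_TP_s^{-1})h,\delta_s\rangle\big]\,ds .$$
The matrix $I-P_TP_s^{-1}$ is diagonal with entries in $[0,1]$. By Cauchy–Schwarz and (8), the right side is at most
$$2\theta\int_0^\infty\Big(\sum_jh_j^2\frac{(sc_j)^3}{(1+sc_j)^4}\Big)^{1/2}\Big(\sum_jh_j^2\frac{sc_j}{(1+sc_j)^2}\Big)^{1/2}\frac{ds}s .$$
Apply Cauchy–Schwarz for the measure $ds/s$, and substitute $x=sc_j$ in each term. Since
$$\int_0^\infty\frac{x^2\,dx}{(1+x)^4}=\frac13,\qquad\int_0^\infty\frac{dx}{(1+x)^2}=1,$$
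the bound is at most $2\theta|h|^2/\sqrt3$. With (7), this proves the finite-dimensional case.

*Step 4: infinite rank.* For each $N$, extend $g$ by independent standard coordinates. The resulting laws on $(\mathbb R^d)^m\times\mathbb R^{\mathbb N}$ have the same two marginals. They are therefore tight, and any subsequential limit has those marginals. If $h$ is a finite combination of the $u_j$, then $\langle h,S-G(g)\rangle^2$ is continuous and nonnegative, so the bound passes to the limit. It extends to the closed span of the $u_j$ by continuity in $L^2$. For $h\in\ker\Sigma$, both $\langle h,S\rangle$ and $\langle h,G\rangle$ vanish almost surely. ∎

### A.3 Theorem 1: the rate

Use the coupling of Proposition 1 as the joint law of a batch and its driver. Write $s^2=\operatorname{Var}_\rho(f-h)$ and $c=2/\sqrt3$, and let
$$Y=\sum_{i=1}^m\Big(f(X_i)-\int f\,d\rho\Big)-\langle h,G(g)\rangle .$$
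Splitting $f=(f-h)+h$ gives $(\mathbb EY^2)^{1/2}\le\sqrt m\,s+\sqrt{c\theta}\,\|h\|$.

The drivers sum to zero and $G$ is linear. So $\sum_bY_b$ is the sum of $f-\int f\,d\rho$ over all batched nodes. Each of the $M-rm\le r-1$ remaining nodes independently adds the variance $\operatorname{Var}_\rho f\le(s+\sqrt\theta\|h\|)^2$. By Lemma A.2,
$$M^2\,\mathbb E\,e(f)^2\le\frac{r^2}{r-1}\big(\sqrt m\,s+\sqrt{c\theta}\|h\|\big)^2+(M-rm)\big(s+\sqrt\theta\|h\|\big)^2 .$$
We have
$$\frac{r^2m}{r-1}+M-rm\le\frac{rM}{r-1},\qquad\frac{cr^2}{r-1}+M-rm\le3r. \tag{9}$$
The second inequality follows from $4c+1\le6$ when $r=2$, and from $cr/(r-1)\le2$ when $r\ge3$. The triangle inequality in $\mathbb R^2$ now yields (4).

Every node has law $\rho$, so the error on $\ker\Sigma$ vanishes almost surely and $\mathbb E\,\mathrm{MMD}^2=\sum_j\mathbb E\,e(u_j)^2$. Applying (4) to $f=u_j$, once with $h=0$ and once with $h=u_j$, gives (5). ∎

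### A.4 Theorem 2(i): the displacement

We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) in the following form. Let $\nu$ be a probability measure on a Euclidean space, and let $U\in L^2(\nu)$ be a Borel vector field with $\int U\cdot\nabla\chi\,d\nu=0$ for all $\chi\in C_c^\infty$. Then, on any bounded time interval, there is a random absolutely continuous solution of $\dot z=U(z)$ whose law at every time is $\nu$.

*The batch stays independent.* Take $\nu=\rho^{\otimes m}\otimes\mathcal N(0,I_N)$, and let $U$ be the right side of (2). It lies in $L^2(\nu)$. By Lemma A.1, the position components contribute
$$-\frac1{\sqrt m}\sum_{i,j}\int p_j\,\psi_j(x_i)\,\chi\,d\nu$$
to $\int U\cdot\nabla\chi\,d\nu$. By Gaussian integration by parts, the $p$ components contribute the opposite. So the principle applies.

Average the law of the solution over permutations of the batch, and condition on the initial state. This defines the displacement, which we run independently in each batch. The final positions have law $\rho^{\otimes m}$, so they form a batch with driver $p(0)$.

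*The error rotates into the driver.* Put $q_l=m^{-1/2}\sum_i\psi_l(x_i)$. For $l\le N$, the chain rule gives $\dot p_l=q_l$ and $\dot q_l=-p_l+\eta_l$, where
$$\eta_l=-\sum_{j\le N}p_j\Big(\frac1m\sum_i\nabla\psi_l(x_i)\cdot v_j(x_i)-\mathbf 1\{l=j\}\Big).$$
Each bracket is centered under $\nu$, because $\int\nabla\psi_l\cdot v_j\,d\rho=\int\psi_l\psi_j\,d\rho=\mathbf 1\{l=j\}$. The state has law $\nu$ at each time, so
$$\mathbb E\sum_{l\le N}\lambda_l\eta_l^2\le\frac1m\sum_{j\le N}\int\sum_{l\le N}\langle u_l,D\Phi\,v_j\rangle^2d\rho\le\frac{N\theta}m .$$
Since $\frac d{dt}(q_l\sin t-p_l\cos t)=\eta_l\sin t$, we have
$$q_l(\pi/2)+p_l(0)=\int_0^{\pi/2}\eta_l\sin t\,dt .$$

Define $Y^l=\sqrt{m\lambda_l}\,(q_l(\pi/2)+p_l(0))$ for $l\le N$, and $Y^l=\sqrt{m\lambda_l}\,q_l(\pi/2)$ for $l>N$. Minkowski's inequality gives $\sum_{l\le N}\mathbb E(Y^l)^2\le N\theta$. Independence of the final positions gives $\mathbb E(Y^l)^2=m\lambda_l$ for $l>N$.

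The drivers cancel when $Y^l$ is summed over the batches. Apply Lemma A.2, add the remaining samples using $\lambda_l\le\theta$ for $l\le N$, and use (9). This gives
$$M^2\,\mathbb E\,\mathrm{MMD}^2\le3rN\theta+\frac{rM}{r-1}\sum_{l>N}\lambda_l ,$$
which is (5) for the stated $N$. Finally, $\mathbb E|\dot x_i|^2\le NC_P/m$, and Minkowski's inequality over $[0,\pi/2]$ bounds the displacement. ∎

### A.5 Theorem 2(ii): flows

**Lemma A.3 (One round).** *Fix matrices with $\|B_i\|_{\rm op}^2\le2$. In (3), every $W_i$ and every $G_i$ is standard Gaussian. For all square-integrable $\chi_i$,*
$$\operatorname{Var}\sum_i\chi_i(W_i)\le2\sum_i\operatorname{Var}\chi_i(W_i).$$

*Proof.* All variables are centered and jointly Gaussian. If $G_{i-1}$ is standard, then $\operatorname{Cov}W_i=I$ and $\operatorname{Cov}(W_i,G_{i-1})=-\frac12B_i^\top$. Hence $\operatorname{Cov}G_i=I+B_iB_i^\top-B_iB_i^\top=I$. This proves the first claim by induction.

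Unrolling (3) gives
$$W_i+\tfrac12\sum_{j<i}B_i^\top B_jW_j=-\tfrac12B_i^\top G_0+\big(I-\tfrac14B_i^\top B_i\big)^{1/2}Z_i .$$
Write the left side as $(JW)_i$, with $J$ unit block lower triangular. The right side has covariance $H=(J+J^\top)/2$. The $Z_i$ terms alone show that $H\succeq I/2$.

Let $\Gamma=\operatorname{Cov}W=J^{-1}HJ^{-\top}$. For a vector $u$, put $w=J^{-\top}u$. Then
$$\tfrac12|w|^2\le w^\top Hw=u^\top\Gamma u=\langle w,u\rangle\le|w||u| .$$
So $|w|\le2|u|$, and $\Gamma\preceq2I$.

The Hermite components of order $q\ge1$ of the $\chi_i(W_i)$ have covariance form $(\Gamma_{ij}^{\otimes q})_{i,j}$. Since $\Gamma_{ii}=I$, the block matrix $2I-(\Gamma_{ij}^{\otimes q})_{i,j}$ is a principal submatrix of $(2I-\Gamma)\otimes\Gamma^{\otimes(q-1)}$, which is positive semidefinite. Summing over $q$ proves the second claim. ∎

*Proof of Theorem 2(ii).* Index the rounds by $t$. Given the past and the current matrices $A_i^t$, each $W_i^t$ is standard. So each $b_i$ is a Gaussian random walk that ends with law $\mathcal N(0,I)$, and $z_i=T(b_i^1)$ has law $\rho$.

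Let $f_t(b)=\mathbb Ef(T(b+\sqrt{1-t}\,\zeta))$, and define $h_t$ in the same way. The variables
$$D_i^t=f_{t+1/M}\big(b_i^{t+1/M}\big)-f_t(b_i^t)-M^{-1/2}\langle h,A_i^tW_i^t\rangle$$
are martingale differences in $t$, and
$$M\,e(f)=\sum_{t,i}D_i^t+\frac{\ell}{\sqrt{2M}}\sum_t\langle h,G_M^t-G_0^t\rangle .$$
The last term is a sum of $M$ martingale differences, and its second moment is at most $2\ell^2\|h\|^2$. Applying Lemma A.3 conditionally in each round gives
$$\mathbb E\Big(\sum_{t,i}D_i^t\Big)^2\le2\sum_i\mathbb E\Big(\sum_tD_i^t\Big)^2 .$$

For a fixed $i$, the sum $\sum_tD_i^t$ is the centered value of $(f-h)(z_i)$ plus
$$\Delta=h(z_i)-\int h\,d\rho-M^{-1/2}\sum_t\langle h,A_i^tW_i^t\rangle .$$
Let $\gamma(t)=\mathbb E|\nabla h_t(\sqrt t\,\zeta)|^2$. Along a Brownian path, $\nabla h_t$ is a martingale bounded by $\ell\|h\|$, so $\gamma$ is nondecreasing and at most $\ell^2\|h\|^2$. Itô's isometry gives $\int_0^1\gamma=\operatorname{Var}_\rho h$.

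Given the past, $(A_i^t)^\top h$ is an average of $M$ independent vectors with mean $\nabla h_t(b_i^t)$ and norm at most $\ell\|h\|$. Expanding the square and integrating by parts in $W_i^t$ gives
$$\mathbb E\Delta^2=\int_0^1\gamma-\frac1M\sum_t\gamma(t)+\frac1M\sum_t\mathbb E\big|(A_i^t)^\top h-\nabla h_t(b_i^t)\big|^2\le\frac{2\ell^2\|h\|^2}M .$$
Altogether,
$$M\big(\mathbb E\,e(f)^2\big)^{1/2}\le\sqrt{2M\operatorname{Var}_\rho(f-h)}+(2+\sqrt2)\,\ell\|h\| .\qquad∎$$

### A.6 Theorem 3: selection

The next lemma is a restricted isometry bound of the kind proved by Adamczak et al. (2011) and Guédon et al. (2017). We give a short proof of the form we need.

**Lemma A.4 (Sparse combinations do not cancel).** *Let $a_1,\dots,a_n$, $n\ge2$, be independent random vectors with $\Pr(|\langle a_i,v\rangle|>t|v|)\le n^{-7}$ for every $i$ and $v$. Put $\eta=8t\sqrt M(1+\ln M)$. With probability at least $1-4/n^2$, every $c\in\mathbb R^n$ with at most $M$ nonzero entries satisfies*
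$$\Big|\sum_ic_ia_i\Big|^2\ge\Big(\min_i|a_i|^2-\eta\max_i|a_i|-\eta^2\Big)|c|^2 .$$

*Proof.* Write $Ac=\sum_ic_ia_i$, and let $\Lambda$ be the maximum of $|Ac|$ over $M$-sparse unit vectors. For $y\in\{0,\pm1\}^n$ with support size $b\ge1$, call an index $i$ outside the support *exceptional* if $|\langle a_i,Ay\rangle|>t|Ay|$.

Condition on the vectors in the support. The probability of at least $b/2$ exceptional indices is at most $(n\cdot n^{-7})^{b/2}=n^{-3b}$. There are at most $(2n)^b$ choices of $y$. So, with probability at least $1-4/n^2$, every $y$ has fewer than $b/2$ exceptional indices. We work on this event.

Let $x,y\in\{0,\pm1\}^n$ have disjoint supports of sizes $a$ and $b$, with $M\ge a\ge b$. We show by induction on $b$ that
$$|\langle Ax,Ay\rangle|\le4t\Lambda\,a\sqrt b .$$
The case $b=0$ is trivial. The indices of $x$ that are not exceptional for $y$ contribute at most $t\Lambda a\sqrt b$. The others form a sign vector with support size below $b/2$. By the induction hypothesis with the roles exchanged, they contribute at most $4t\Lambda b\sqrt{b/2}$. Since $1+4/\sqrt2\le4$, the claim follows. In particular, $|\langle Ax,Ay\rangle|\le4t\Lambda\sqrt M\,|x||y|$.

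Now let $u$ be $M$-sparse, with sorted absolute entries $u_l^*$. Then $u=\sum_l(u_l^*-u_{l+1}^*)x_l$, where $x_l$ holds the signs of the $l$ largest entries, and
$$\sum_l(u_l^*-u_{l+1}^*)|x_l|\le\sum_l\frac{u_l^*}{\sqrt l}\le\sqrt{1+\ln M}\,|u| .$$
Hence $|\langle Au,Av\rangle|\le\frac12\eta\Lambda|u||v|$ for $M$-sparse $u,v$ with disjoint supports.

For a uniformly random index set $I$, we have $\sum_{i\ne j}c_ic_j\langle a_i,a_j\rangle=4\,\mathbb E_I\langle Ac_I,Ac_{I^c}\rangle$. Since $|c_I||c_{I^c}|\le|c|^2/2$, this sum is at most $\eta\Lambda|c|^2$ in absolute value. It follows that $\Lambda^2\le\max_i|a_i|^2+\eta\Lambda$, so $\Lambda\le\max_i|a_i|+\eta$. Subtracting the off-diagonal bound from the diagonal proves the lemma. ∎

We use the standard orthonormal basis of $\mathcal H$,
$$h_\nu(x)=\frac{x^\nu}{\sigma^{|\nu|}\sqrt{\nu!}}\,e^{-|x|^2/2\sigma^2},\qquad\nu\in\mathbb N_0^d .$$

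*Proof of part (i).* Enlarging the pool if necessary, assume $n\ge d$. Fix $q>K$. For the pool point $x_i$, let $a_i$ list the $\binom dq$ products of $q$ distinct coordinates of $x_i$.

These products are orthonormal in $L^2(\rho)$. Gaussian hypercontractivity gives $\|\langle a_i,v\rangle\|_{L^p}\le p^{q/2}|v|$ for $p\ge2$. By Markov's inequality with $p=7\ln n$, Lemma A.4 applies with $t=e(7\ln n)^{q/2}=d^{o(1)}$. Since $q>\alpha$, we have $\eta=o(d^{q/2})$.

With probability tending to one, uniformly over the pool, $|x_i|^2=(1+o(1))d$ and $\max_jx_{ij}^2=o(d)$. The ratio $q!\,|a_i|^2/|x_i|^{2q}$ is the probability that $q$ independent indices, drawn with weights $x_{ij}^2/|x_i|^2$, are distinct. It therefore tends to one uniformly. So, for all $M$-sparse $c$,
$$\Big|\sum_ic_ia_i\Big|^2\ge(1-o(1))\frac{d^q}{q!}|c|^2 .$$

Given a selection rule, merge repeated nodes, and put $c_i=w_ie^{-|x_i|^2/2\sigma^2}$ and $s=\sum_ic_i$. Then $|c|^2\ge s^2/M$. Also $e(h_0)=s-m_0$, where $m_0=(1+\sigma^{-2})^{-d/2}\to e^{-1/4}$. The multilinear $h_\nu$ of degree $q$ have integral zero, so their squared errors sum to
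$$\sigma^{-2q}\Big|\sum_ic_ia_i\Big|^2\ge(1-o(1))\frac{2^{-q}}{q!}\,\frac{s^2}M. \tag{10}$$

For every $\beta>0$, we have $\min_s\{(s-m_0)^2+\beta s^2\}=m_0^2\beta/(1+\beta)$. Adding $e(h_0)^2$ to (10) for $q=K+1,\dots,K'$ gives
$$M\cdot\mathrm{MMD}^2\ge e^{-1/2}\sum_{q=K+1}^{K'}\frac{2^{-q}}{q!}-o(1).$$
Since $K'$ is arbitrary, the first claim follows.

For the second claim, take $q=K+1$ and divide (10) by $\binom dq$. On the same event, $e(h_0)^2$ plus the average squared error over these $h_\nu$ is at least $(1-o(1))e^{-1/2}(2d)^{-q}/M$. The expectation of this sum is at most $2\mathcal E(Q)$, and $e^{-1/2}>1/2$. ∎

*Proof of part (ii).* Let $\Pi$ project onto the $h_\nu$ with $|\nu|\le K+1$. Its rank is $N=O(d^{K+1})$. By Ky Fan's principle,
$$\sum_{j>N}\lambda_j\le\operatorname{tr}\big((I-\Pi)\Sigma\big)\le\mathbb E\|(I-\Pi)\Phi(X)\|^2 .$$
The multinomial theorem shows that $\|(I-\Pi)\Phi(x)\|^2$ is the probability that a Poisson variable with mean $|x|^2/\sigma^2$ exceeds $K+1$. Since $|X|^2/\sigma^2\to1/2$ in probability, the right side tends to $\pi_{K+1}$. By (5),
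$$M\cdot\mathbb E\,\mathrm{MMD}^2\le\frac{3r\theta N}M+\frac r{r-1}\sum_{j>N}\lambda_j .$$
The first term is $O(d^K\log d/M)=o(1)$, which proves the first claim. The second is Theorem 1 with $\theta=1/(2d)$. ∎

### A.7 Proposition 2: optimality

Put $c_i=w_ie^{-|z_i|^2/2\sigma^2}$ and $b=(1+\sigma^{-2})^{-d/2-1}$. Then $\int xx^\top e^{-|x|^2/2\sigma^2}d\rho=bI$, and
$$\sum_{|\nu|=2}e(h_\nu)^2=\frac1{2\sigma^4}\Big\|\sum_ic_iz_iz_i^\top-bI\Big\|_F^2\ge\frac{(d-M)\,b^2}{2\sigma^4},$$
because the sum over the nodes has rank at most $M$. This holds for every realization of the rule.

Since $d\ge2$, we have $b^2\ge\exp(-(d+2)/(2d))\ge1/e$. Take expectations and average over the $d(d+1)/2$ basis functions of degree two. With $d=2M$, $\sigma^2=4M$ and $\theta=1/(4M)$,
$$\mathcal E(Q)\ge\frac1{32e\,M^2(2M+1)}\ge\frac\theta{24e\,M^2}\ge\frac\theta{66M^2}.\qquad∎$$
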